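\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\xn}{x^{\natural}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Polynomial Rates for the Relaxed Randomized Averaging Block Extended Bregman-Kaczmarz Method on Random and Randomly Perturbed Matrices}
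\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxed randomized averaging block extended Bregman-Kaczmarz (rRABEBK) method of Dong, Xiao, Yin and Yin converges linearly if calmness and linear regularity hold at the unknown solution. For sparse least squares, its explicit rate involves the smallest singular value over all column submatrices, which is exponentially small even for a well-conditioned Gaussian matrix. We prove that the method, without any change, has a contraction factor whose distance from one is only polynomially small. The result holds with high probability for matrices with a uniformly distributed row space, and for an arbitrary matrix after a small Gaussian perturbation of its row space. The signal that generates the data is any fixed vector at which the subdifferential of the objective is calm. It need not be sparse or recoverable, and nothing is assumed at the solution. For sparse least squares with $n$ unknowns and a uniform row space, the minimum over submatrices is replaced, with probability $1-\delta$, by a constant multiple of $\delta\sigma_{\min}(A)/n^2$. The proof uses a ratio of dual to primal components that is monotone when the row space rotates in a plane.
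\end{abstract}

\noindent{\bf Keywords.} Extended Bregman-Kaczmarz method, Error bound, Random matrix, Smoothed analysis, Sparse least squares

\section{Introduction}
We study the combined optimization problem
\begin{equation}\label{eq:main}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad Ax=\hat y,\qquad \hat y=\arg\min_{y\in\cR(A)}g^*(b-y),
\end{equation}
with $A\in\R^{m\times n}$, $b\in\R^m$, a strongly convex objective $f$ and a data misfit $g^*$. Its solution is denoted by $\hat x$. The principal example is sparse least squares, in which $\lambda>0$ and
\begin{equation}\label{eq:sparse}
f(x)=\lambda\|x\|_1+\tfrac12\|x\|_2^2,\qquad g^*(z)=\tfrac12\|z\|_2^2 .
\end{equation}

Kaczmarz's method \cite{Kac} solves a consistent system by treating one equation at a time, and Strohmer and Vershynin \cite{SV} obtained a linear rate for random row selection. Zouzias and Freris \cite{ZF} added a column iteration that removes the inconsistent part of the data. Averaged blocks with extrapolated steps were analyzed by Necoara \cite{Nec} and, for least squares, by Du, Si and Sun \cite{DSS}. The rates of these methods are governed by the smallest nonzero singular value $\sigma_{\min}(A)$.

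Bregman-Kaczmarz methods \cite{LWSM,SL} admit nonsmooth objectives. Sch\"opfer, Lorenz, Tondji and Winkler \cite{SLTW} extended them to \eqref{eq:main}. Dong, Xiao, Yin and Yin \cite{DXYY} then introduced block averaging and relaxation, which gives the rRABEBK method, and proved its linear convergence in expectation. An adaptive variant \cite{DXYY2} and a general row-action framework \cite{LDY} have followed, and an accelerated method is available for consistent systems \cite{TNL}.

These linear rates for Bregman-Kaczmarz methods rest on an error bound whose constant is in general not explicit. For \eqref{eq:sparse}, the explicit constant in use is that of Sch\"opfer and Lorenz \cite{SL}, which builds on Lai and Yin \cite{LY}. With it, the main theorem of \cite{DXYY} gives the contraction factor
\begin{equation}\label{eq:old}
1-\frac{\tilde\sigma_{\min}^2(A)}{2\beta^{\cI}_{\max}\|A\|_F^2}\cdot\frac{|\hat x|_{\min}}{|\hat x|_{\min}+2\lambda}.
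\end{equation}
Here $\beta^{\cI}_{\max}\le1$ describes the blocks, $|\hat x|_{\min}$ is the smallest nonzero modulus of an entry, and $\tilde\sigma_{\min}(A)$ is the minimum of $\sigma_{\min}$ over all nonzero column submatrices. For the $500\times1000$ Gaussian matrices tested in \cite{DXYY}, the median of $\tilde\sigma_{\min}(A)$ is below $10^{-295}$ (Proposition \ref{prop:exp}). Moreover, $|\hat x|_{\min}$ is not known in advance unless the solution coincides with a known signal.

We remove both quantities from the rate. Suppose that $\hat y=A\xn$ for a fixed signal $\xn\neq0$ and that the row space of $A$ is uniformly distributed. This is the setting of the underdetermined Gaussian, structured and image experiments of \cite{DXYY}. We show that, with probability at least $1-\delta$, rRABEBK converges with the factor
\begin{equation}\label{eq:new}
1-\frac{\delta^2}{c\,n^4}\cdot\frac{\sigma_{\min}^2(A)}{\beta_{\max}\|A\|_F^2}\cdot\frac{|\xn|_{\min}}{|\xn|_{\min}+2\lambda},
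\end{equation}
where $c$ is an absolute constant and $\beta_{\max}\le1$ covers both row and column blocks. No relation between $m$, $n$, $\lambda$ and the sparsity of $\xn$ is required, and $\hat x$ may differ from $\xn$. The general statement, Theorem \ref{thm:x}, also covers small random perturbations of any matrix and objectives that are not piecewise quadratic. It dispenses with linear regularity and with calmness at $\hat x$.

Probabilistic conditioning has a long history in conic and linear programming. Smoothed analysis is due to Spielman and Teng \cite{ST}, and condition numbers of random feasibility problems were bounded in \cite{DST,AB}. Polynomial bounds for first-order methods are known for smoothed matrix games \cite{AS} and for random linear programs \cite{Xiong}. Quadratic growth is also known to be generic, without a quantitative bound, for semi-algebraic problems under perturbations of the linear term and the constraints \cite{DIL}. In our setting the objective and the signal stay fixed, and the right-hand side is determined by the matrix. Degenerate solutions with many multipliers can therefore occur with positive probability. To our knowledge, no polynomial bound was available for Bregman-Kaczmarz methods in this setting without a recovery assumption.

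Section \ref{sec:prelim} collects notation and two standard lemmas. Section \ref{sec:review} recalls the method and its known rate. Section \ref{sec:main} proves the new error bound and the convergence theorem. Section \ref{sec:examples} verifies the probabilistic hypothesis for several classes of matrices and compares \eqref{eq:old} with \eqref{eq:new}. Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\cR(A)$ for the range, and $\Pi_W$ for the orthogonal projector onto a subspace $W$. The outer Lebesgue measure of $E\subset\R$ is $|E|$. The letter $c$ denotes positive absolute constants.

Let $f:\R^n\to\R$ be $\mu_f$-strongly convex. Its conjugate $f^*$ has a $1/\mu_f$-Lipschitz gradient, and $x^*\in\partial f(x)$ is equivalent to $x=\nabla f^*(x^*)$ \cite{RW}. For such a pair, the Bregman distance is
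\[
D_f^{x^*}(x,y)=f(y)-f(x)-\ip{x^*}{y-x}=f^*(x^*)-\ip{x^*}{y}+f(y).
\]
For every $y^*\in\partial f(y)$ it satisfies
\begin{equation}\label{eq:breg}
\tfrac{\mu_f}{2}\|x-y\|^2\le D_f^{x^*}(x,y)\le\ip{x^*-y^*}{x-y}.
\end{equation}

\begin{definition}
A function $G:\R^n\to\R$ is \emph{$K$-admissible} if it is convex and coercive, has a Lipschitz gradient, and satisfies $0\le G\le K\|\nabla G\|^2$.
\end{definition}

\begin{lemma}[\cite{KNS}]\label{lem:pl}
If $G$ is $K$-admissible and $C=\{G=0\}$, then $\dist(u,C)^2\le4KG(u)$ for all $u$.
\end{lemma}
\begin{proof}
Along the flow $\dot u=-\nabla G(u)$, the value $G$ tends to zero. While it is positive, the derivative of $\sqrt G$ is at most $-\|\dot u\|/(2\sqrt K)$. The trajectory thus has length at most $2\sqrt{KG(u)}$ and converges to a point of $C$.
\end{proof}

The next lemma is the one-dimensional maximal inequality of Hardy and Littlewood.

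\begin{lemma}\label{lem:max}
Let $\varphi:E\to[-1,1]$ be monotone on a set $E\subset\R$, and let $L>0$. The points $\theta\in E$ such that $|\varphi(\theta')-\varphi(\theta)|>L|\theta'-\theta|$ for some $\theta'\in E$ form a set of outer measure at most $4/L$.
\end{lemma}
\begin{proof}
Up to countably many points, this set lies in the union of the open intervals whose endpoints are such a pair $\theta,\theta'$. Any compact subset of the union has a minimal finite cover by these intervals, and this cover splits into two families of disjoint intervals. By monotonicity each family has total length at most $2/L$.
\end{proof}

Finally, if $v$ is uniform on the unit sphere of a $k$-dimensional space containing $y$, then
\begin{equation}\label{eq:sphere}
\Pr\Big(|\ip yv|<\frac{\|y\|}{4\sqrt k}\Big)\le\frac14,\qquad
\Pr\Big(|\ip yv|>\frac{4\|y\|}{\sqrt k}\Big)\le\frac1{16}.
\end{equation}
The first bound is immediate for $k\le2$. For $k\ge3$ it holds because a coordinate of $v$ has density at most $\sqrt{k/(2\pi)}$. The second bound is Chebyshev's inequality.

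\section{The rRABEBK Method and Its Known Rate}\label{sec:review}
Throughout, $f:\R^n\to\R$ is $\mu_f$-strongly convex, and $g:\R^m\to\R$ is $\mu_g$-strongly convex with an $L_g$-Lipschitz gradient. Partition the rows of $A$ into nonzero blocks $A_{\cI,:}$ and its columns into nonzero blocks $A_{:,\cJ}$. Set
\[
\beta^{\cI}_{\max}=\max_{\cI}\frac{\|A_{\cI,:}\|^2}{\|A_{\cI,:}\|_F^2},\qquad
\beta^{\cJ}_{\max}=\max_{\cJ}\frac{\|A_{:,\cJ}\|^2}{\|A_{:,\cJ}\|_F^2},\qquad
\beta_{\max}=\max\{\beta^{\cI}_{\max},\beta^{\cJ}_{\max}\}.
\]
The method starts from $z_0^*=b$ and $x_0^*=0$. In each iteration it draws $\cJ$ and $\cI$ independently, with probabilities $\|A_{:,\cJ}\|_F^2/\|A\|_F^2$ and $\|A_{\cI,:}\|_F^2/\|A\|_F^2$, and computes
\begin{equation}\label{eq:method}
\begin{aligned}
z_{k+1}^*&=z_k^*-\frac{\alpha^{(z)}}{\|A_{:,\cJ}\|_F^2}A_{:,\cJ}A_{:,\cJ}^\top z_k, & z_k&=\nabla g^*(z_k^*),\\
x_{k+1}^*&=x_k^*-\frac{\alpha^{(x)}}{\|A_{\cI,:}\|_F^2}A_{\cI,:}^\top\big(Ax_k-b+z^*_{k+1}\big)_{\cI},\qquad & x_k&=\nabla f^*(x_k^*).
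\end{aligned}
\end{equation}
We normalize the relaxation parameters as $\omega_z=\alpha^{(z)}\beta^{\cJ}_{\max}/\mu_g$ and $\omega_x=\alpha^{(x)}\beta^{\cI}_{\max}/\mu_f$. The default in \cite{DXYY} is $\omega_z=\omega_x=1$.

Three conditions enter the known analysis. The map $\partial f$ \emph{grows at most linearly} if
\begin{equation}\label{eq:growth}
\|x^*\|\le\rho_1\|x\|+\rho_2\qquad\text{for all }x\text{ and all }x^*\in\partial f(x).
\end{equation}
It is \emph{calm} at $y$ if $\dist(x^*,\partial f(y))=O(\|x-y\|)$ for $x$ near $y$ and $x^*\in\partial f(x)$. Two intersecting sets are \emph{linearly regular} if the distance to their intersection is at most a fixed multiple of the sum of the distances to the two sets.

\begin{theorem}[{\cite[Theorem 3.9]{SLTW}}]\label{thm:known}
Suppose that $\partial f$ grows at most linearly and is calm at $\hat x$, and that $\partial f(\hat x)$ and $\cR(A^\top)$ are linearly regular. Then there is $\gamma>0$ such that
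\begin{equation}\label{eq:eb}
\gamma\,D_f^{x^*}(x,\hat x)\le\|Ax-\hat y\|^2\qquad\text{for all }x\text{ and all }x^*\in\partial f(x)\cap\cR(A^\top).
\end{equation}
\end{theorem}

Under these hypotheses and for $\omega_x\le1$, \cite[Theorem 4.7]{DXYY} gives a linear recursion for the expected Bregman distance, perturbed by the error of $z_k^*$. At $\omega_x=1$ its contraction factor is $1-\mu_f\gamma/(2\beta^{\cI}_{\max}\|A\|_F^2)$. Inserting $\gamma=\tilde\sigma_{\min}^2(A)|\hat x|_{\min}/(|\hat x|_{\min}+2\lambda)$ from \cite{SL} yields \eqref{eq:old}.

\section{The Main Results}\label{sec:main}
We proceed in two stages. We first show that an error bound for the identity matrix passes to a matrix with random row space at a polynomial cost. We then derive the rate of \eqref{eq:method}.

\subsection{An Error Bound for Random Row Spaces}
Fix $1\le r<n$. A \emph{frame} is a triple $\phi=(W,v,w)$ consisting of an $r$-dimensional subspace $W\subset\R^n$ and unit vectors $v\in W$ and $w\in W^\perp$. Rotation through the angle $\theta$ in the plane of $v$ and $w$ produces the frame $\phi_\theta=(W_\theta,v_\theta,w_\theta)$, where
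\[
v_\theta=v\cos\theta+w\sin\theta,\qquad w_\theta=w\cos\theta-v\sin\theta,\qquad W_\theta=(W\cap v^\perp)\oplus\R v_\theta .
\]
We have $(\phi_\theta)_{\theta'}=\phi_{\theta+\theta'}$. Since $W_{\theta}^\perp=(W^\perp\cap w^\perp)\oplus\R w_\theta$, we also have
\begin{equation}\label{eq:rankone}
\ip ud=\ip u{v_{\theta'}}\ip d{w_\theta}\sin(\theta'-\theta)\qquad\text{for }u\in W_{\theta'},\ d\in W_\theta^\perp .
\end{equation}

\begin{definition}\label{def:diffuse}
Let $W$ be a random $r$-dimensional subspace. Given $W$, draw $v$ and $w$ independently and uniformly from the unit spheres of $W$ and $W^\perp$. For $\nu\ge1$, we call $W$ \emph{$\nu$-diffuse} if every Borel set $\cB$ of frames satisfies
\[
\Pr\big((W,v,w)\in\cB\big)\le\nu\,\sup_\phi\big|\{\theta\in[0,2\pi):\phi_\theta\in\cB\}\big| .
\]
\end{definition}

Section \ref{sec:examples} shows that a uniform subspace is $1$-diffuse, and it gives an explicit $\nu$ for Gaussian perturbations of an arbitrary matrix.

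\begin{assumption}\label{ass}
The signal $\xn\in\R^n$ is deterministic and is not the unconstrained minimizer of $f$. Moreover:
\begin{enumerate}
\item[(a)] $A$ is a random matrix of rank $r$ whose row space $\cR(A^\top)$ is $\nu$-diffuse.
\item[(b)] $\hat y=A\xn$. Equivalently, $b=A\xn+e$ with $A^\top\nabla g^*(e)=0$.
\item[(c)] Condition \eqref{eq:growth} holds, and there is $K\ge\rho_1$ such that $D_f^{x^*}(x,\xn)\le K\|x-\xn\|^2$ for all $x$ and all $x^*\in\partial f(x)$.
\end{enumerate}
\end{assumption}

The vector $e$ may have any size and may depend on $A$. Condition (c) does not involve $A$. By Theorem \ref{thm:known} for the identity matrix, it holds whenever $\partial f$ grows at most linearly and is calm at $\xn$. We exclude $r=n$ only because (b) and (c) then give \eqref{eq:eb} directly, with $\gamma=\sigma_{\min}^2(A)/K$.

The dual problem will consist of minimizing an admissible function $G$ over the row space. For a subspace $W$, let $p(W)$ be the minimizer of $G$ on $W$ of least norm, and put $d(W)=\nabla G(p(W))\in W^\perp$. Both maps are Borel, since $p(W)$ is a pointwise limit of Tikhonov-regularized minimizers. The following deterministic lemma is the main step.

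\begin{lemma}\label{lem:plane}
Let $G$ be $K$-admissible, $L\ge1$ and $H>0$. For a given frame, set
\[
a(\theta)=\ip{p(W_\theta)}{v_\theta},\qquad \tau(\theta)=\ip{d(W_\theta)}{w_\theta},\qquad \psi(\theta)=G(p(W_\theta)).
\]
For all $\theta\in[0,2\pi)$ outside a set of outer measure at most $32/L$, the following holds. If $\tau(\theta)\ne0$ and $\psi(\theta)\le H\tau(\theta)^2$, then
\begin{equation}\label{eq:plane1}
|a(\theta)|\le136LH|\tau(\theta)|,
\end{equation}
and every $u\in W_\theta$ satisfies, with $\Delta=\ip{u-p(W_\theta)}{v_\theta}$,
\begin{equation}\label{eq:plane2}
G(u)-\psi(\theta)\ge\frac{|\Delta|\min\{|\Delta|,|a(\theta)|\}}{4\cdot10^4L^2H}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a monotone ratio.} Write $p_\theta=p(W_\theta)$ and $d_\theta=d(W_\theta)$. Convexity, the relation $\ip{p_\theta}{d_\theta}=0$ and \eqref{eq:rankone} give
\begin{equation}\label{eq:sub}
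G(u)\ge\psi(\theta)+\tau(\theta)\ip u{v_{\theta'}}\sin(\theta'-\theta)\qquad\text{for }u\in W_{\theta'}.
\end{equation}
Put $\kappa=a/\tau$ wherever $\tau\ne0$. Suppose that $\theta_1<\theta_2<\theta_1+\pi$ and $\tau(\theta_1)\tau(\theta_2)>0$. Using \eqref{eq:sub} at $\theta_1$ with $u=p_{\theta_2}$, and at $\theta_2$ with $u=p_{\theta_1}$, we obtain
\begin{equation}\label{eq:sandwich}
\kappa(\theta_2)\le\frac{\psi(\theta_2)-\psi(\theta_1)}{\tau(\theta_1)\tau(\theta_2)\sin(\theta_2-\theta_1)}\le\kappa(\theta_1).
\end{equation}
Thus, within an interval of length less than $\pi$, the function $\kappa$ is nonincreasing on each of the sets $\{\tau>0\}$ and $\{\tau<0\}$.

The function $\tau$ is continuous. Indeed, the points $p_\theta$ lie in the bounded set $\{G\le G(0)\}$. By cocoercivity of $\nabla G$, the quantity $\|d_\theta-d_{\theta'}\|^2$ is at most a constant times
\[
\ip{p_\theta-p_{\theta'}}{d_\theta-d_{\theta'}}=-\ip{p_\theta}{d_{\theta'}}-\ip{p_{\theta'}}{d_\theta},
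\]
which is $O(|\theta-\theta'|)$ by \eqref{eq:rankone}.

\emph{Step 2: the exceptional set.} Let $M=136LH$, and let $\zeta(y)=y/(M+|y|)$, an increasing function with values in $(-1,1)$. Call $\theta$ exceptional if
\[
|\zeta(\kappa(\theta'))-\zeta(\kappa(\theta))|>L|\theta'-\theta|
\]
for some $\theta'$ with $|\theta'-\theta|\le\frac12$ and $\tau(\theta)\tau(\theta')>0$. Divide $[0,2\pi)$ into four equal intervals and extend each by $\frac12$ on both sides. The extended intervals are shorter than $\pi$. Lemma \ref{lem:max}, applied to each interval and each sign of $\tau$, bounds the measure of the exceptional set by $32/L$.

Now consider a nonexceptional angle that satisfies the hypotheses, and shift it to $0$. We write $\tau_h=\tau(h)$, and likewise for $a$, $\kappa$ and $\psi$. Both conclusions are trivial if $a_0=0$, so we assume $\kappa_0\ne0$.

\emph{Step 3: $\tau$ cannot drop quickly.} Define
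\[
h_0=\frac{M|\kappa_0|}{2L(M+|\kappa_0|)^2}\le\frac18 .
\]
For $y,y'$ of the same sign,
\begin{equation}\label{eq:zeta}
|\zeta(y')-\zeta(y)|=\frac{M|y'-y|}{(M+|y|)(M+|y'|)}.
\end{equation}
Hence $\zeta(2\kappa_0)$ and $\zeta(\kappa_0/2)$ both differ from $\zeta(\kappa_0)$ by at least $Lh_0$. Since $0$ is not exceptional, $\kappa_h/\kappa_0\in[\frac12,2]$ whenever $|h|\le h_0$ and $\tau_h\tau_0>0$.

Suppose that $0<h\le h_0$ and that $\tau$ has no zero in $[-h,h]$. Three applications of \eqref{eq:sandwich} give
\begin{equation}\label{eq:three}
\frac{\psi_0-\psi_{-h}}{\kappa_0}\ge\frac{\tau_{-h}\tau_0}2\sin h,\qquad
\frac{\psi_h-\psi_0}{\kappa_0}\ge\frac{\tau_0\tau_h}2\sin h,\qquad
\frac{\psi_h-\psi_{-h}}{\kappa_0}\le4\tau_{-h}\tau_h\sin h .
\end{equation}
Comparing the sum of the first two inequalities with the third, we find $\tau_0/\tau_h+\tau_0/\tau_{-h}\le8$. Both terms are positive, so $\tau_{\pm h}/\tau_0\ge\frac18$. By continuity, $\tau$ therefore has no zero in $[-h_0,h_0]$, and
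\begin{equation}\label{eq:harnack}
\tau_h/\tau_0\ge\tfrac18,\qquad \kappa_h/\kappa_0\in[\tfrac12,2]\qquad\text{for all }|h|\le h_0 .
\end{equation}

\emph{Step 4: proof of \eqref{eq:plane1}.} Take $h=h_0$ in the first inequality of \eqref{eq:three} if $\kappa_0>0$, and in the second if $\kappa_0<0$. Since $\psi\ge0$ and $\sin h\ge\frac{16}{17}h$ on $[0,\frac18]$, we get
\[
H\tau_0^2\ge\psi_0\ge\frac{|\kappa_0|h_0}{17}\,\tau_0^2=\frac{M}{34L}\zeta(\kappa_0)^2\tau_0^2=4H\zeta(\kappa_0)^2\tau_0^2 .
\]
Thus $|\zeta(\kappa_0)|\le\frac12$, which means $|\kappa_0|\le M$.

\emph{Step 5: proof of \eqref{eq:plane2}.} Put $T=8LM$. Step 4 gives $h_0\ge|\kappa_0|/T$. By \eqref{eq:zeta} and \eqref{eq:harnack}, it also gives $|\kappa_h-\kappa_0|\le6LM|h|\le T|h|$ for $|h|\le h_0$. For $u\in W_0$, inequality \eqref{eq:sub} yields
\[
G(u)\ge\psi_h-\tau_h(\tau_0\kappa_0+\Delta)\sin h,\qquad \psi_h\ge\psi_0+\tau_0\tau_h\kappa_h\sin h .
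\]
Together these give
\[
G(u)-\psi_0\ge(-\tau_h\sin h)\big(\Delta-\tau_0(\kappa_h-\kappa_0)\big).
\]
Choose $h=-y/(T\tau_0)$ with $y=\operatorname{sign}(\Delta)\min\{|\Delta|/2,|a_0|\}$. Then $|h|\le|\kappa_0|/T\le h_0$ and $|\tau_0(\kappa_h-\kappa_0)|\le|y|\le|\Delta|/2$. Both factors on the right have the sign of $\Delta$. Their moduli are at least $|y|/(9T)$ and $|\Delta|/2$, respectively. Therefore
\[
G(u)-\psi_0\ge\frac{|\Delta|\min\{|\Delta|,|a_0|\}}{36T},
\]
and $36T=39168L^2H$.
\end{proof}

Averaging over frames turns this lemma into a statement about all directions in $W$. For $\delta\in(0,1)$ we write
\[
N(\delta)=4\cdot10^6\,\nu n/\delta .
\]
We first treat subspaces that miss the zero set of $G$, which is the case $d(W)\ne0$.

\begin{lemma}\label{lem:miss}
Let $G$ be $K$-admissible, let $W$ be $\nu$-diffuse, and put $p=p(W)$, $d=d(W)$ and $N=N(\delta)$. With probability at least $1-\delta$, either $d=0$ or both of the following hold:
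\begin{align}
\|p\|&\le NK\|d\|,\label{eq:miss1}\\
\|u-p\|\min\{\|u-p\|,\|p\|\}&\le N^2K\big(G(u)-G(p)\big)\qquad\text{for all }u\in W.\label{eq:miss2}
\end{align}
\end{lemma}

\begin{proof}
Call $W$ bad if the conclusion fails. If \eqref{eq:miss2} fails, let $u=u(W)$ be the first violating point among the projections onto $W$ of a fixed dense sequence. Otherwise let $u=p$. Let $\cB$ be the Borel set of frames for which $W$ is bad and
\[
|\ip pv|\ge\frac{\|p\|}{4\sqrt r},\qquad|\ip{u-p}v|\ge\frac{\|u-p\|}{4\sqrt r},\qquad
\frac{\|d\|}{4\sqrt{n-r}}\le|\ip dw|\le\frac{4\|d\|}{\sqrt{n-r}} .
\]
By \eqref{eq:sphere}, $\Pr(\cB)\ge\frac3{16}\Pr(W\text{ is bad})$.

Apply Lemma \ref{lem:plane} with $L=200\nu/\delta$ and $H=16(n-r)K$, so that $N=2\cdot10^4Ln$. If $\phi_\theta\in\cB$, then $\tau(\theta)\ne0$ and $\psi(\theta)\le K\|d\|^2\le H\tau(\theta)^2$. Suppose that $\theta$ lies outside the exceptional set. Using $r(n-r)\le n^2/4$, we deduce from \eqref{eq:plane1} and \eqref{eq:plane2} that
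\[
\|p\|\le17408\,LnK\|d\|,\qquad
\|u-p\|\min\{\|u-p\|,\|p\|\}\le3\cdot10^6L^2n^2K\big(G(u)-G(p)\big).
\]
This contradicts badness and the choice of $u$. Hence $|\{\theta\in[0,2\pi):\phi_\theta\in\cB\}|\le32/L$ for every frame $\phi$. It follows that $\Pr(W\text{ is bad})\le\frac{16}3\cdot32\nu/L\le\delta$.
\end{proof}

For subspaces that meet the zero set we need linear regularity with a polynomial constant. Estimates of this kind are familiar from random conic feasibility problems \cite{DST,AB}. The version we need follows from \eqref{eq:miss1}.

\begin{lemma}\label{lem:hit}
Let $C$ be compact and convex with $\ell=\dist(0,C)>0$, let $W$ be $\nu$-diffuse, and put $N=N(\delta)$. With probability at least $1-\delta$, either $W\cap C=\emptyset$ or
\[
\dist(u,W\cap C)\le\Big(1+40N\sqrt n\,\frac{\diam C}{\ell}\Big)\dist(u,C)\qquad\text{for all }u\in W.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon=\ell/(40N\sqrt n)$. Call $W$ bad if it meets $C$ and some unit vector $\eta\in W^\perp$ satisfies $\max_{y\in C}\ip y\eta\le\varepsilon$. Let $\xi$ be a standard Gaussian vector independent of $W$, and put $C'=C+2\varepsilon\xi$. For a fixed bad $W$, the inequalities $\ip\xi\eta<-\frac12$ and $\|\xi\|\le4\sqrt n$ hold together with probability at least $0.3-\frac1{16}>\frac15$. The first of them implies $W\cap C'=\emptyset$. So the event
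\[
\mathcal E=\{W\cap C\ne\emptyset,\ W\cap C'=\emptyset,\ \|\xi\|\le4\sqrt n\}
\]
has probability at least $\frac15\Pr(W\text{ is bad})$.

Now fix $\xi$ and consider the $\frac12$-admissible function $\frac12\dist(\cdot,C')^2$. On $\mathcal E$, its vectors $p$ and $d$ satisfy
\[
0<\|d\|=\dist(W,C')\le8\varepsilon\sqrt n=\frac{\ell}{5N},\qquad\|p\|\ge\ell-16\varepsilon\sqrt n>\frac\ell2 .
\]
This violates \eqref{eq:miss1} with $K=\frac12$ and $N(\delta/5)=5N$. Hence $\Pr(\mathcal E)\le\delta/5$, and $W$ is bad with probability at most $\delta$.

Suppose that $W$ meets $C$ and is not bad. By comparison of support functions, $\Pi_{W^\perp}C$ contains the ball of radius $\varepsilon$ about $0$ in $W^\perp$. Given $u\in W$, let $y$ be its projection onto $C$, and put $y_\perp=\Pi_{W^\perp}y$. Then $\|y_\perp\|\le\dist(u,C)$. If $y_\perp=0$, we are done. Otherwise choose $y'\in C$ with $\Pi_{W^\perp}y'=-\varepsilon y_\perp/\|y_\perp\|$. The point
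\[
y+\frac{\|y_\perp\|}{\|y_\perp\|+\varepsilon}(y'-y)
\]
belongs to $W\cap C$ and lies within $(1+\diam C/\varepsilon)\dist(u,C)$ of $u$.
\end{proof}

To state the error bound, define
\[
\Lambda(x)=\frac{\rho_1\|x\|+\rho_2}{\dist(0,\partial f(x))}\ge1 .
\]
For \eqref{eq:sparse} we shall see that $\Lambda(x)\le\sqrt n$ at every $x\ne0$.

\begin{theorem}\label{thm:eb}
Under Assumption \ref{ass}, $\Lambda(\hat x)$ is finite almost surely. For every $\delta\in(0,1)$, the error bound \eqref{eq:eb} holds with probability at least $1-\delta$ with
\begin{equation}\label{eq:gamma}
\gamma=\gamma_\delta:=\frac{\delta^2\,\sigma_{\min}^2(A)}{c\,\nu^2n^3\Lambda(\hat x)^2K},
\end{equation}
where $c$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $W=\cR(A^\top)$ and $\Lambda=\Lambda(\hat x)$. If $\Lambda$ is not finite, then $\hat x=\arg\min f$, so the fixed nonzero vector $y=\xn-\arg\min f$ lies in $W^\perp$. In that case $\ip yw\ne0$ almost surely. For every frame, at most two angles in $[0,2\pi)$ satisfy $\ip y{v_\theta}=0\ne\ip y{w_\theta}$. By Definition \ref{def:diffuse}, this case has probability zero.

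Define $G(u)=f^*(u)-\ip u{\xn}+f(\xn)$. With $x=\nabla f^*(u)$, we have $G(u)=D_f^u(x,\xn)$ and $\nabla G(u)=x-\xn$. The function $G$ is coercive because $f$ is bounded on the unit ball about $\xn$. Thus $G$ is $K$-admissible, and its zero set is $C=\partial f(\xn)$, which does not contain $0$. Since $\hat x-\xn\in W^\perp$,
\[
D(u):=D_f^u(x,\hat x)=G(u)-f(\xn)+f(\hat x)\qquad\text{for }u\in W .
\]
This function is nonnegative and vanishes exactly on $Z=\partial f(\hat x)\cap W$, which is nonempty by the optimality of $\hat x$. With $p=p(W)$, it follows that
\[
p\in Z,\qquad d(W)=\hat x-\xn,\qquad D(u)=G(u)-G(p).
\]

Let $N=N(\delta/2)$. With probability at least $1-\delta$, the conclusions of Lemmas \ref{lem:miss} and \ref{lem:hit} both hold. We claim that then
\begin{equation}\label{eq:qg}
\dist(u,Z)^2\le\Theta D(u)\quad\text{for all }u\in W,\qquad\Theta=4\cdot81^2\Lambda^2N^2nK .
\end{equation}

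\emph{Case 1: $\hat x\ne\xn$.} Put $P=\rho_1\|\hat x\|+\rho_2$, so that $\|p\|\le P\le\Lambda\|p\|$. If $\|u-p\|\le4P$, then \eqref{eq:miss2} gives $\|u-p\|^2\le4\Lambda N^2KD(u)$. If $\|u-p\|>4P$, then $\|u\|-P\ge\|u-p\|/2$. Integrating \eqref{eq:growth} along segments gives $f(\hat x+y)-f(\hat x)\le P\|y\|+\frac{\rho_1}2\|y\|^2$. Hence
\[
D(u)=\sup_y\big\{\ip uy-f(\hat x+y)+f(\hat x)\big\}\ge\frac{(\|u\|-P)^2}{2\rho_1}\ge\frac{\|u-p\|^2}{8K}.
\]

\emph{Case 2: $\hat x=\xn$.} Now $Z=W\cap C$ and $\diam C\le2\Lambda\dist(0,C)$. Lemma \ref{lem:hit} gives $\dist(u,Z)\le81\Lambda N\sqrt n\dist(u,C)$, and Lemma \ref{lem:pl} gives $\dist(u,C)^2\le4KD(u)$. This proves \eqref{eq:qg} in both cases.

Finally, let $\bar u$ be the point of $Z$ nearest to $u$. By \eqref{eq:breg} and \eqref{eq:qg},
\[
D(u)\le\ip{u-\bar u}{x-\hat x}\le\sqrt{\Theta D(u)}\,\|\Pi_W(x-\hat x)\|\le\sqrt{\Theta D(u)}\,\frac{\|Ax-\hat y\|}{\sigma_{\min}(A)} .
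\]
So \eqref{eq:eb} holds with $\gamma=\sigma_{\min}^2(A)/\Theta$, which has the form \eqref{eq:gamma}.
\end{proof}

\subsection{Convergence of the rRABEBK Method}
In this subsection $\E$ denotes expectation over the block selections, with $A$ and $b$ fixed. The one-step estimates follow \cite{SLTW,DXYY}. Their extension from $\omega_x\le1$ to $\omega_x<2$ is routine, and that range is known in the Euclidean case \cite{DSS}. We begin with the auxiliary sequence, for which we restate \cite[Theorem 4.5]{DXYY} with explicit constants.

\begin{theorem}\label{thm:z}
Let $0<\omega_z<2$ and $E_0=g^*(b)-g^*(b-\hat y)$. Then
\[
\E\|z_k^*-(b-\hat y)\|^2\le2L_gE_0\,q_z^k,\qquad
q_z=1-\frac{\alpha^{(z)}(2-\omega_z)\sigma_{\min}^2(A)}{L_g\|A\|_F^2}\in[0,1).
\]
\end{theorem}
\begin{proof}
Put $e_k=z_k^*-(b-\hat y)\in\cR(A)$ and $E_k=g^*(z_k^*)-g^*(b-\hat y)$. The function $g^*$ is $1/L_g$-strongly convex, and $b-\hat y$ minimizes it on $b+\cR(A)$. Therefore
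\[
\frac{\|e_k\|^2}{2L_g}\le E_k\le\ip{z_k}{e_k}-\frac{\|e_k\|^2}{2L_g}\le\frac{L_g\|A^\top z_k\|^2}{2\sigma_{\min}^2(A)} .
\]
Since $\nabla g^*$ is $1/\mu_g$-Lipschitz, one step gives
\[
E_{k+1}\le E_k-\frac{\alpha^{(z)}(2-\omega_z)}{2\|A_{:,\cJ}\|_F^2}\|A_{:,\cJ}^\top z_k\|^2 .
\]
Averaging over $\cJ$ yields $\E E_{k+1}\le q_z\E E_k$. The factor $q_z$ is nonnegative because $\omega_z(2-\omega_z)\le1$, $\mu_g\le L_g$ and $\beta^{\cJ}_{\max}\|A\|_F^2\ge\|A\|^2$.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:x}
Let Assumption \ref{ass} hold, let $\delta\in(0,1)$, and define $\gamma_\delta$ by \eqref{eq:gamma}. With probability at least $1-\delta$ over $A$, the following holds for all block partitions, all $\omega_z,\omega_x\in(0,2)$ and all $k\ge0$:
\begin{equation}\label{eq:rate}
\frac{\mu_f}2\E\|x_k-\hat x\|^2\le\E D_f^{x_k^*}(x_k,\hat x)\le q^k\bigg(D_f^{x_0^*}(x_0,\hat x)+\frac{2k\,\alpha^{(x)}L_gE_0}{(2-\omega_x)\|A\|_F^2}\bigg),
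\end{equation}
where
\[
q=\max\bigg\{q_z,\ 1-\frac{\alpha^{(x)}(2-\omega_x)\gamma_\delta}{4\|A\|_F^2}\bigg\}<1 .
\]
In particular, rRABEBK converges linearly in expectation for almost every realization of $A$.
\end{theorem}

\begin{proof}
We work on the event of Theorem \ref{thm:eb}. Let $D_k=D_f^{x_k^*}(x_k,\hat x)$ and $R_k=Ax_k-\hat y$. The residual used in \eqref{eq:method} is $V=R_k+e_{k+1}$, with $e_{k+1}$ as in the preceding proof. Smoothness of $f^*$ gives
\[
D_{k+1}\le D_k-\frac{\alpha^{(x)}}{\|A_{\cI,:}\|_F^2}\Big(\ip{V_\cI}{(R_k)_\cI}-\frac{\omega_x}2\|V_\cI\|^2\Big).
\]
The block $\cI$ is independent of $(x_k^*,z_{k+1}^*)$. Averaging over it turns the subtracted term into $\alpha^{(x)}/\|A\|_F^2$ times
\[
\frac{2-\omega_x}2\|R_k\|^2+(1-\omega_x)\ip{e_{k+1}}{R_k}-\frac{\omega_x}2\|e_{k+1}\|^2
\ \ge\ \frac{2-\omega_x}4\|R_k\|^2-\frac{\|e_{k+1}\|^2}{2-\omega_x}.
\]
Here we used Young's inequality and $(1-\omega_x)^2+\frac12\omega_x(2-\omega_x)\le1$. Since $x_k^*\in\cR(A^\top)$, Theorem \ref{thm:eb} gives $\|R_k\|^2\ge\gamma_\delta D_k$. With Theorem \ref{thm:z} we obtain
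\[
\E D_{k+1}\le q\,\E D_k+\frac{2\alpha^{(x)}L_gE_0}{(2-\omega_x)\|A\|_F^2}\,q^{k+1}.
\]
Induction and \eqref{eq:breg} prove \eqref{eq:rate}. The last assertion follows by letting $\delta\to0$.
\end{proof}

\begin{corollary}\label{cor:sparse}
Consider \eqref{eq:sparse} with $b=A\xn+e$, where $\xn\ne0$ is fixed, $A^\top e=0$, and $\cR(A^\top)$ is $\nu$-diffuse. Let $\omega_z=\omega_x=1$. With probability at least $1-\delta$, the estimate \eqref{eq:rate} holds with
\[
q\le1-\frac{\delta^2}{c\,\nu^2n^4}\cdot\frac{\sigma_{\min}^2(A)}{\beta_{\max}\|A\|_F^2}\cdot\frac{|\xn|_{\min}}{|\xn|_{\min}+2\lambda}.
\]
\end{corollary}
\begin{proof}
Subgradients have the form $x^*=x+\lambda\xi$ with $\xi\in\partial\|x\|_1$. So \eqref{eq:growth} holds with $\rho_1=1$ and $\rho_2=\lambda\sqrt n$. For $x\ne0$ we have $\|x^*\|\ge\ip{x^*}x/\|x\|\ge\|x\|+\lambda$, and hence $\Lambda(x)\le\sqrt n$. Next,
\[
D_f^{x^*}(x,\xn)=\tfrac12\|x-\xn\|^2+\lambda\sum_j\big(|\xn_j|-\xi_j\xn_j\big).
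\]
A summand vanishes if $\xn_j=0$ or $x_j\xn_j>0$. Otherwise $|x_j-\xn_j|\ge|\xn_j|$, and the summand is at most $2|x_j-\xn_j|^2/|\xn|_{\min}$. Thus Theorem \ref{thm:x} applies with $K=1+2\lambda/|\xn|_{\min}$.
\end{proof}

\begin{remark}
The bound $\Lambda\le\sqrt n$ persists when $\|x\|_1$ is replaced by any norm lying between $\|x\|$ and $\sqrt n\|x\|$. This includes group norms and the nuclear norm. Their subdifferentials are calm everywhere \cite[Example 3.3]{SLTW}, but they need not be polyhedral, so Theorem \ref{thm:known} has to assume linear regularity. Theorem \ref{thm:x} applies to them for every nonzero signal. For general $f$, the map $\partial f$ may fail to be calm on a dense set, and calmness is needed only at the single point $\xn$.
\end{remark}

\begin{remark}\label{rem:need}
For \eqref{eq:sparse} with $\hat y\neq0$, taking $x=x^*=0$ in \eqref{eq:eb} shows that every valid constant satisfies
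\[
\frac1\gamma\ge\frac{\lambda\|\hat x\|_1}{\|\hat y\|^2}\ge\frac{\lambda}{\|A\|\,\|\hat y\|}.
\]
Thus the linear dependence of $1/\gamma_\delta$ on $\lambda$ is optimal. The same inequality shows that $\xn$ cannot be allowed to depend arbitrarily on $A$. If the kernel of $A$ contains a vector without zero entries, one can make $\|A\xn\|$ arbitrarily small while keeping $|\xn|_{\min}\ge\lambda$. Hence no bound of the form \eqref{eq:gamma} holds for all pairs $(A,\xn)$.
\end{remark}

\section{Examples}\label{sec:examples}
The iteration is unchanged, so we report no new computations. Instead we verify Definition \ref{def:diffuse} for test matrices used in \cite{DXYY} and for perturbations of arbitrary matrices.

We need one invariance property. The orthogonal group acts on frames. The map $\phi\mapsto\phi_\theta$ commutes with this action and keeps each frame in its own orbit. If a measure $\mathfrak m$ is orthogonally invariant and $\Phi\ge0$, then averaging over a Haar distributed $Q$ gives
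\begin{equation}\label{eq:inv}
\int\Phi(\phi_\theta)\,d\mathfrak m=\iint\Phi(Q\phi_\theta)\,dQ\,d\mathfrak m=\iint\Phi(Q\phi)\,dQ\,d\mathfrak m=\int\Phi(\phi)\,d\mathfrak m .
\end{equation}

\subsection{Gaussian and Structured Random Matrices}
\begin{proposition}
A uniformly distributed $r$-dimensional subspace is $1$-diffuse.
\end{proposition}
\begin{proof}
The law of the frame $\phi=(W,v,w)$ is orthogonally invariant. Averaging \eqref{eq:inv} over $\theta$ gives $\Pr(\cB)=\frac1{2\pi}\E|\{\theta\in[0,2\pi):\phi_\theta\in\cB\}|$.
\end{proof}

This covers standard Gaussian matrices with $m<n$. It also covers the structured matrices $A=UDV^\top$ of \cite{DSS,DXYY}, in which $V$ is an orthonormal basis of the range of a Gaussian $n\times r$ matrix. In both cases Corollary \ref{cor:sparse} gives \eqref{eq:new}. The next proposition shows that the constant in \eqref{eq:old} is indeed exponentially small.

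\begin{proposition}\label{prop:exp}
Let $A\in\R^{m\times n}$ be standard Gaussian with $3\le m<n$ and $\binom{n-1}{m-1}\ge100n$. With probability greater than $\frac12$,
\[
\tilde\sigma_{\min}(A)\le10n\Big/\binom{n-1}{m-1}.
\]
\end{proposition}
\begin{proof}
Following Graham and Sloane \cite{GS}, sort the $(m-1)$-subsets of $\{1,\dots,n-1\}$ by their sums modulo $n-1$. The largest class has $S\ge\binom{n-1}{m-1}/n$ members, and any two of them share at most $m-3$ elements. For $J$ in this class, let $\eta_J$ be a unit normal to the columns indexed by $J$, and put $X_J=\ip{A_{:,n}}{\eta_J}$. The submatrix $A_{:,J\cup\{n\}}$ is almost surely invertible, and its smallest singular value is at most $|X_J|$.

Let $\varepsilon=10/S\le0.1$, and let $Y$ count the sets $J$ in the class with $|X_J|\le\varepsilon$. Each $X_J$ is standard normal, so $\E Y\ge0.79\varepsilon S=7.9$. Take $J\ne J'$ and condition on their common columns. Up to sign, $\eta_J$ and $\eta_{J'}$ are then independent and uniform in a space of dimension $k\ge3$. Their angle $\vartheta$ satisfies
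\[
\E\frac1{\sin\vartheta}=\frac{I_{k-3}}{I_{k-2}}\le\frac{I_0}{I_1}=\frac\pi2,\qquad I_j=\int_0^\pi\sin^j\vartheta\,d\vartheta,
\]
because the sequence $I_j$ is log-convex. Given the normals, $(X_J,X_{J'})$ has density at most $1/(2\pi\sin\vartheta)$. Both moduli are therefore at most $\varepsilon$ with probability at most $\varepsilon^2$. Hence $\E Y^2\le\E Y+100$ and
\[
\Pr(Y>0)\ge\frac{(\E Y)^2}{\E Y^2}\ge\frac{7.9^2}{107.9}>\frac12 .\qedhere
\]
\end{proof}

For example, let $n=2m$. Then $\|A\|_F^2/\sigma_{\min}^2(A)=O(n)$, except with exponentially small probability \cite{DS}. Corollary \ref{cor:sparse} gives
\[
\frac1{1-q}=O\Big(\frac{\beta_{\max}\,n^5}{\delta^2}\Big(1+\frac{2\lambda}{|\xn|_{\min}}\Big)\Big).
\]
In contrast, the median of $\tilde\sigma_{\min}^2(A)$ in \eqref{eq:old} is $O(n^34^{-n})$.

\subsection{Random Perturbations of an Arbitrary Matrix}
Every matrix of rank $r<n$ can be written as $F\bar B$, where $F\in\R^{m\times r}$ is injective and $\bar B\in\R^{r\times n}$. Perturbing $\bar B$ preserves the range almost surely, so it also preserves the inconsistency of the data.

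\begin{proposition}\label{prop:smooth}
Let $A=F(\bar B+\rho\Gamma)$, where $\rho>0$ and $\Gamma\in\R^{r\times n}$ is standard Gaussian. Then $\cR(A^\top)$ is $\nu$-diffuse with $\nu=2\|\bar B\|/\rho+4\sqrt n$.
\end{proposition}
\begin{proof}
The row space of $A$ is that of $B=\bar B+\rho\Gamma$. Consider triples $\phi=(B,v,w)$, where $B$ has rank $r$ and $(\cR(B^\top),v,w)$ is a frame. Let $\mathfrak m$ be Lebesgue measure in $B$ combined with the uniform laws of $v$ and $w$. It is invariant under the orthogonal action $(B,v,w)\mapsto(BQ^\top,Qv,Qw)$. Define $\phi_\theta$ by taking $Q$ to be the rotation through $\theta$ in the plane of $v$ and $w$. Then \eqref{eq:inv} holds for these triples by the same argument.

Let $\varphi$ be the Gaussian density of $B$, viewed as a function of the triple. By periodicity,
\[
\max_\theta\varphi(\phi_\theta)\le\frac1{2\pi}\int_0^{2\pi}\varphi(\phi_\theta)\,d\theta+\frac12\int_0^{2\pi}|\partial_\theta\varphi(\phi_\theta)|\,d\theta .
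\]
Write $\varepsilon$ for the supremum in Definition \ref{def:diffuse}. Using \eqref{eq:inv} twice, we obtain
\[
\Pr(\cB)\le\frac{\varepsilon}{2\pi}\int\max_\theta\varphi(\phi_\theta)\,d\mathfrak m\le\varepsilon\Big(\frac1{2\pi}+\frac12\E|X|\Big),\qquad X=\partial_\theta\log\varphi(\phi_\theta)\big|_{\theta=0}.
\]
Since $Bw=0$, the derivative of the matrix component at $\theta=0$ is $Bvw^\top$. Thus $X=-\rho^{-1}\ip{\Gamma w}{Bv}$. One of $v$ and $w$ is uniform in a space of dimension at least $n/2$, so
\[
\E|X|\le\frac{\sqrt{2/n}}{\rho}\,\E\big(\|\Gamma\|\,\|B\|\big)\le\sqrt{\frac2n}\Big(\frac{2\sqrt n\,\|\bar B\|}{\rho}+5n\Big).
\]
Here we used $\E\|\Gamma\|\le\sqrt r+\sqrt n\le2\sqrt n$ \cite{DS} and the Gaussian Poincar\'e inequality, which gives $\E\|\Gamma\|^2\le4n+1$. The stated value of $\nu$ follows.
\end{proof}

In particular, start from any sparse least-squares instance with matrix $F\bar B$, solution $\xn\neq0$ and residual $e$. As $\rho\to0$, the data $A=F(\bar B+\rho\Gamma)$ and $b=A\xn+e$ tend to that instance. Corollary \ref{cor:sparse} bounds $1/(1-q)$ for the perturbed problem by a polynomial in $n$, $\|\bar B\|/\rho$, $\|A\|_F/\sigma_{\min}(A)$, $\lambda/|\xn|_{\min}$ and $1/\delta$.

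\section{Conclusion}\label{sec:conclusion}
For a diffuse random row space, the rRABEBK method converges linearly without any regularity assumption at the solution. Its rate loses only a polynomial factor relative to the error bound of the objective at the signal. For sparse least squares this replaces an exponentially small constant by a polynomially small one, whether or not the signal is recovered. Theorem \ref{thm:eb} does not refer to the iteration, so it can also be inserted into other analyses based on \eqref{eq:eb}, such as \cite{SLTW,TNL,DXYY2}.

The improvement is probabilistic, as Remark \ref{rem:need} shows it must be. We have not optimized the powers of $n$ and $\delta$ or the large absolute constant, and the bound does not predict observed iteration counts. Discrete ensembles such as Bernoulli matrices are not covered, nor is general measurement noise with a component in $\cR(A)$. These cases and the optimal exponents remain open.

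\end{document}
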